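# Near-Optimal Low-Power Status Update over Birth–Death and Gauss–Markov Rayleigh Fading in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how to minimize the average *age of information* (AoI) under an average energy constraint when the fading level is hidden from the transmitter. Yao, Bedewy and Shroff solved this partially observable Markov decision process (POMDP) for a two-state channel. We solve it to any accuracy for *diffusive* channels. These are birth–death Markov channels with nonnegative eigenvalues and threshold reception, together with their limits, which include Gauss–Markov Rayleigh fading. We prove that restarting the scheduler after polynomially many slots loses almost nothing, and that polylogarithmically many hidden states describe the channel over such a block. Both bounds are independent of the number of fading levels and of the mixing time. Given a channel simulator, we compute with high probability a mixture of two finite-state policies that meets the energy budget $E_{\max}$ and has AoI within a factor $1+\epsilon$ of optimal. The running time is quasi-polynomial in $1/\epsilon$, $1/E_{\max}$ and a bound on the AoI of always transmitting. When energy carries a price instead of a budget, one policy with no channel knowledge is $(1+\epsilon)$-optimal on every diffusive channel after polynomially many slots. For unrestricted finite-state channels without sensing, approximating the optimal priced cost to inverse-polynomial accuracy is NP-hard.

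## I. Introduction

A battery-powered sensor must keep a remote monitor up to date with few transmissions. Freshness is commonly measured by the age of information, the time since the newest delivered update was generated [2]. Over a fading channel, each transmission spends energy, may reduce the AoI, and reveals something about the channel.

The tradeoff between AoI and energy is well understood in several settings. In [3], the error probability depends only on the number of retransmissions. In [4], unknown but memoryless channels are learned with bounded regret. In [5], a 3-competitive algorithm handles arbitrary on/off channels whose state is seen before each decision. The closest work is [1], where the channel has memory and its current state is hidden. For a positively correlated Gilbert–Elliott channel, its authors show that a mixture of two threshold policies is optimal and that finite-state approximations converge. Recent papers study index policies for several devices [6] and channel-dependent policies on finite-state Markov channels [7].

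However, the method of [1] relies on the belief being a single number. Standard fading models have many SNR levels [8], [9], and an ACK reveals only that the level exceeds a threshold. General POMDP theory does not fill this gap. Approximating the optimal long-run average cost is undecidable in general [10], so although near-optimal finite-memory policies exist [11], their size has no general computable bound. Known positive results assume filter stability [12], or observations rich enough to distinguish any two beliefs [13], [14]. The latter condition fails for binary feedback once there are three states. Indeed, [13] asks for natural tractable classes with fewer observations than states.

In this paper, we keep the periodic updates and threshold reception of [1] and replace the two-state channel by a diffusive one (Definition 1). Our key contributions are as follows.

- A scheduler that forgets everything every $n$ slots is nearly optimal, where $n$ is polynomial in the energy price, the frame length and the inverse accuracy (Theorem 1). The channel may take far longer than $n$ slots to mix.
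- Over $n$ slots, every diffusive channel is within total variation $\xi$ of a model with $O(\log^2(n/\xi))$ states (Theorem 2).
- We obtain a quasi-polynomial approximation scheme for the constrained problem. Its output is a mixture of at most two deterministic finite-state policies (Theorem 3).
- For the priced problem, one policy that knows nothing about the channel is nearly optimal on all diffusive channels, after a number of slots that does not depend on the channel (Theorem 4).
- For unrestricted finite-state channels without sensing, approximating the optimal priced cost to inverse-polynomial accuracy is NP-hard (Theorem 5).

We know of no earlier approximation scheme for this problem that avoids exponential dependence on the number of fading levels. We use several classical tools: likelihood-ratio ordering [15], the spectral form of birth–death passage times [16], approximation by few exponentials at separated scales [17], [18], belief grids [19], and label-efficient prediction [20].

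Our exponents are large, so the algorithms establish tractability but are not ready for deployment. We do not cover soft error curves or Clarke's non-Markov model. Unlike [1], we allow a delivered update to be sent again as a probe.

Section II gives the model and Section III formulates the problem. Section IV contains the structural results and the approximation scheme. Section V treats unknown channels, and Section VI treats general finite-state channels.

## II. System Model

Time is divided into slots $t=1,2,\dots$, grouped into frames of $K$ slots. A new update replaces the old one at the start of each frame. The position of slot $t$ in its frame is $k_t=((t-1)\bmod K)+1$, with $k_0=K$.

### A. Channel Model

A transmission in slot $t$ succeeds if and only if $h_t=1$. The binary process $(h_t)$ is stationary and is not affected by the scheduler.

**Definition 1.** Let $B$ be an irreducible tridiagonal stochastic matrix on $\{1,\dots,S\}$ with nonnegative eigenvalues. Let $m\ge1$ be an integer and $x^*$ a state. Let $(X_t)$ be the stationary Markov chain with transition matrix $P=B^m$. Then $h_t=\mathbf 1\{X_t\ge x^*\}$ is a *birth–death channel*. A channel is *diffusive* if its finite-dimensional distributions are the limits of those of a sequence of birth–death channels.

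For $S=2$ and $m=1$, the eigenvalue condition is the assumption $p_{11}\ge p_{01}$ of [1]. It also holds whenever every $B(x,x)\ge1/2$, as in the adjacent-transition models of [8], [9] under slow fading.

Appendix A shows that Gauss–Markov Rayleigh fading is diffusive. In that model $H_{t+1}=\sqrt\rho\,H_t+\sqrt{1-\rho}\,w_t$, with i.i.d. $w_t\sim\mathcal{CN}(0,1)$ and any $\rho\in[0,1)$, and $h_t=1$ when $|H_t|^2$ exceeds a fixed threshold.

### B. Transmission Scheduler and Channel State Information

In slot $t$ the scheduler transmits ($u_t=1$) at a cost of one energy unit, or idles ($u_t=0$). Following [1], we consider two cases:

1. *Without channel sensing*, $h_t$ is revealed at the end of slot $t$ only if $u_t=1$.
2. *With delayed channel sensing*, $h_t$ is revealed at the end of every slot.

The level $X_t$ is never revealed. A policy may use all past feedback and may randomize. Theorems 1–4 hold in both cases, each time against the optimum for the same case.

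Transmission is permitted even after the current update has been delivered. For $K=1$, this action set coincides with that of [1].

### C. Age of Information

The AoI starts at $\Delta_1=K$, as if slot $0$ had been successful, and evolves as

$$
\Delta_{t+1}=\begin{cases}k_t&\text{if }u_th_t=1,\\ \Delta_t+1&\text{otherwise.}\end{cases}
$$

Let $Z_t$ be the AoI of the policy that always transmits. Every policy has $\Delta_t\ge Z_t$.

## III. Constrained POMDP Formulation and Lagrangian Relaxation

### A. Constrained POMDP Formulation

For a policy $\pi$, let $\bar A(\pi)$, $\bar E(\pi)$ and $\bar L(\pi;\lambda)$ be the upper limits of the expected time averages of $\Delta_t$, $u_t$ and $\Delta_t+\lambda u_t$, respectively.

*Problem 1 (Constrained average AoI):*
$$A^*(E_{\max})=\inf\{\bar A(\pi):\bar E(\pi)\le E_{\max}\}.$$

*Problem 2 (Unconstrained average cost):*
$$L^*(\lambda)=\inf_\pi\bar L(\pi;\lambda).$$

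Both infima include policies designed with full knowledge of the channel law. For all $\lambda\ge0$ and $E\in(0,1]$,

$$L^*(\lambda)\le A^*(E)+\lambda E.\tag{1}$$

The value $A^*(1)$ is the average AoI of always transmitting. Since $\Delta_{t+1}\ge k_t$, it is at least $(K+1)/2$.

### B. Capped Lagrangian Cost

Fix $\eta\le1/20$ with $1/\eta$ a positive integer, an integer $\Lambda\ge K$, and $\lambda\in[0,\Lambda]$. Put

$$M=\Lambda/\eta,\qquad N=\Lambda/\eta^2,\qquad C=2N,\qquad n=64KC^4/\eta^3.\tag{2}$$

The *capped cost* is $c_t=\min(\Delta_t,N)+\lambda u_t\in[1,C]$. Define

$$V_T(\lambda)=\min_\pi\mathbb E\sum_{t=1}^Tc_t,\qquad v(\lambda)=\liminf_{T\to\infty}\frac{V_T(\lambda)}T\ge1.$$

The capped AoI in a slot depends only on the successes in the preceding $N$ slots. This gives the following fact.

*Locality.* Suppose that, throughout an interval, one run succeeds whenever a second run does. Then the capped AoI of the first, summed over the interval, exceeds that of the second by at most $N^2$.

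A *block policy* is a deterministic policy for slots $1,\dots,n$. It can be used in any later block of $n$ slots by treating that block as the first. By stationarity and locality, this adds at most $N^2\le\eta n$ to its expected total capped AoI.

By stationarity, $\mathbb E(Z_{t+K}-N)^+\ge\mathbb E(Z_t-N)^+$. Hence

$$z=\lim_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E(Z_t-N)^+$$

exists in $[0,\infty]$, and the average is at most $z$ whenever $K$ divides $T$.

The *guarded version* of a policy $\pi$ runs $\pi$ and also transmits whenever the actual AoI is at least $M$. It passes to $\pi$ only the feedback that $\pi$ would have received on its own.

**Lemma 1.** (a) $L^*(\lambda)\ge v(\lambda)+z$.

(b) Let $\Delta_t,u_t,c_t$ belong to $\pi$, and let $\Delta^g_t,u^g_t$ belong to its guarded version. On every sample path,

$$\Delta^g_t\le(1+\eta)\min(\Delta_t,N)+(Z_t-N)^+,\qquad u^g_t\le u_t+\frac{\min(\Delta_t,N)}M.$$

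Consequently $\Delta_t^g+\lambda u_t^g\le(1+2\eta)c_t+(Z_t-N)^+$.

*Proof.* Part (a) follows from $\Delta_t+\lambda u_t\ge c_t+(Z_t-N)^+$.

For (b), let $s\ge1$ be the last good slot before $t$. If there is none, or if $u^g_s=1$, then $\Delta^g_t=Z_t$. Otherwise $\Delta^g_s<M$, so $\Delta^g_t<M+t-s\le M+Z_t$.

Also $\Delta^g_t\le\Delta_t$, which gives the first bound when $\Delta^g_t\le N$. When $\Delta^g_t>N$, we have $\min(\Delta_t,N)=N$ and $\Delta_t^g\le\eta N+N+(Z_t-N)^+$. Finally, an extra transmission requires $\Delta_t\ge M$. ∎

## IV. Structure Based Algorithm Design

### A. Structure of Near-Optimal Policies

#### 1) Main results

The first result says that the best block policy is almost as good as any policy with unlimited memory.

**Theorem 1.** For every diffusive channel and every $\lambda\in[0,\Lambda]$, with $n$ as in (2),

$$V_n(\lambda)\le(1+2\eta)\,n\,v(\lambda).$$

*Proof.* See Section IV-A2. ∎

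The second result bounds the complexity of the channel within a block. A *$d$-state model* consists of a probability row vector $\nu$ and nonnegative $d\times d$ matrices $F_0,F_1$ whose sum is stochastic. It gives the word $(y_1,\dots,y_n)$ probability $\nu F_{y_1}\cdots F_{y_n}\mathbf 1$.

**Theorem 2.** Let $n\ge2$ be any integer and $\xi\in(0,1/2]$. For every diffusive channel, the law of $(h_1,\dots,h_n)$ is within total variation $\xi$ of a $d$-state model with

$$d\le3+2\lceil\log_2(n/\xi)\rceil\big(\log_2(n^3/\xi^2)+2\big).$$

*Proof.* See Appendix C. ∎

#### 2) Proof of Theorem 1

It suffices to prove, for birth–death channels and every $T$, that

$$\lfloor T/n\rfloor V_n\le(1+2\eta)V_T.\tag{3}$$

Indeed, $V_T$ is a minimum of finitely many linear functions of the law of $(h_1,\dots,h_T)$. Thus (3) passes to diffusive channels, and letting $T\to\infty$ gives the theorem.

We compare the scheduler with an informed one that is told $X_0$. The uninformed scheduler waits until it sees the level cross the threshold upward, and then behaves as if the level were exactly $x^*$. We show that it can do so, and that neither the wait nor the pretence costs much.

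For $0\le t<n$, let $W_t(x)$ be the least expected value of $\sum_{s=t+1}^nc_s$ for a scheduler that is told $X_t=x$ and starts from the smallest possible AoI, $\Delta_{t+1}=k_t$. Set $W_t=0$ for $t\ge n$.

Revealing the past or lowering the AoI can only help. So every policy, even one told $X_0$, satisfies

$$\mathbb E\Big[\sum_{s=t+1}^nc_s\,\Big|\,X_0,\dots,X_t\Big]\ge W_t(X_t).\tag{4}$$

Since $K$ divides $n$, the same argument applies to each block and gives

$$V_T\ge\lfloor T/n\rfloor\,\mathbb EW_0(X_0).\tag{5}$$

**Lemma 2.** (a) $W_t(x)$ is nonincreasing in $x$.

(b) After a success in slot $t$, a scheduler can achieve conditional expected capped cost at most $W_t(x^*)$ in slots $t+1,\dots,n$ without being told $X_t$.

*Proof.* See Appendix B. ∎

The function $W_t$ can vary by order $n$ across levels. The next lemma shows that it typically varies by only $O(\sqrt n)$ in one step.

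**Lemma 3.** For $t\ge1$, let $D_t=|W_t(X_{t-1})-W_t(X_t)|$. Then $\mathbb ED_t^2\le2KC^2n$.

*Proof.* The argument for (4) gives $W_t\ge P^KW_{t+K}$. Shifting a policy by one frame gives $W_t\le W_{t+K}+KC$. Hence $(P^K-I)W_t\le KC$ pointwise.

Take inner products under the stationary law. Birth–death chains are reversible, so $P$ is self-adjoint, and its spectrum lies in $[0,1]$. Therefore

$$
\begin{aligned}
\mathbb ED_t^2&=2\langle W_t,(I-P)W_t\rangle\le2\langle W_t,(I-P^K)W_t\rangle\\
&=2\langle Cn-W_t,(P^K-I)W_t\rangle\le2KC^2n.
\end{aligned}
$$

The second equality holds because $(P^K-I)W_t$ has mean zero. The last inequality uses $0\le W_t\le Cn$. ∎

*Step (1): the policy.* Let $u^\circ$ be a transmission sequence that minimizes $\sum_{t\le n}c_t$ on a channel that is always good. Let $q=\eta^2/(8KC^2)$.

The scheduler follows $u^\circ$ until a transmission fails. That slot begins a *recovery*, in which it transmits in every slot up to and including the next success. It then tosses a coin with heads probability $q$. On tails it returns to $u^\circ$ under the same rule. On heads it uses Lemma 2(b) for the rest of the block.

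Let $\tau$ be the slot in which heads occurs, with $\tau=n$ if there is none. Let $R$ be the number of recoveries begun, so that $\mathbb ER\le1/q$. On the same channel path, run a deterministic policy attaining $W_0(X_0)$, and call its costs $c^*_t$.

*Step (2): the cost up to $\tau$.* The slots $1,\dots,\tau$ consist of $R$ recoveries and at most $R+1$ other intervals.

Let $I$ be one of the other intervals, and let $c^\circ(I)$ be the cost of $u^\circ$ in $I$ on the always-good channel. All our transmissions in $I$ succeed. By locality, our cost in $I$ is at most $c^\circ(I)+N^2$.

Now replace $u^\circ$ within $I$ by the realized decisions of the informed policy. On the always-good channel, the new sequence costs the same before $I$, at most $\sum_Ic_t^*+N^2$ in $I$, and at most $N^2$ more after $I$. Optimality of $u^\circ$ gives $c^\circ(I)\le\sum_Ic^*_t+2N^2$. So our cost in $I$ is at most $\sum_Ic_t^*+3N^2$.

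The first $N$ slots of a recovery cost at most $NC$. Each later slot follows $N$ bad slots, so there $c_t^*\ge N$, while $c_t=N+\lambda\le(1+\eta)N$. Since $3N^2+NC\le2C^2$,

$$\mathbb E\sum_{t\le\tau}c_t\le(1+\eta)\,\mathbb E\sum_{t\le\tau}c_t^*+\frac{4C^2}q.\tag{6}$$

*Step (3): the cost after $\tau$.* If heads occurs, then $X_{\tau-1}<x^*$. Lemma 2(a) gives

$$W_\tau(x^*)\le W_\tau(X_{\tau-1})\le W_\tau(X_\tau)+D_\tau.$$

If heads never occurs, all these terms vanish. Given the channel path, heads occurs in any specified slot with probability at most $q$. By Lemma 3,

$$\mathbb ED_\tau\le\Big(q\sum_{t=1}^n\mathbb ED_t^2\Big)^{1/2}\le Cn\sqrt{2qK}=\frac{\eta n}2.$$

The event $\{\tau=t\}$ depends only on $X_0,\dots,X_t$ and the independent coins. So (4) yields $\mathbb EW_\tau(X_\tau)\le\mathbb E\sum_{t>\tau}c_t^*$, and

$$\mathbb E\sum_{t>\tau}c_t\le\mathbb E\sum_{t>\tau}c_t^*+\frac{\eta n}2.\tag{7}$$

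By (2), $4C^2/q=\eta n/2$. Adding (6) and (7) and using $W_0\ge n$ gives $V_n\le(1+2\eta)\mathbb EW_0(X_0)$. With (5), this proves (3). ∎

### B. Structure-Aware Algorithm Design

Running times below count arithmetic operations. All implied constants are absolute.

#### 1) A channel-independent catalog of policies

Theorems 1 and 2 allow us to solve all diffusive channels in advance.

**Proposition 1.** From $K,\Lambda,\eta,\lambda$ alone, one can compute in time $\exp(O(\log^5n))$ a set $\mathcal C_\lambda$ of block policies, each with $\exp(O(\log^3n))$ memory states, with the following property. On every diffusive channel, some $\phi\in\mathcal C_\lambda$ satisfies

$$\mathbb E_\phi\sum_{t=1}^nc_t\le(1+8\eta)\,n\,v(\lambda).$$

*Proof.* Apply Theorem 2 with $\xi=\eta/C$, so that $d=O(\log^2n)$. Let $G=\lceil2d(n+1)/\xi\rceil$. To *round* a probability vector, round its entries down to multiples of $1/G$ and add the remainder to its first entry. A vector with at most $2d$ entries moves by at most $\xi/(n+1)$ in total variation.

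Rounding $\nu$ and the rows of $[F_0\ F_1]$ thus changes the law of a model by at most $\xi$. There are at most $(G+1)^{2d^2+d}=\exp(O(\log^5n))$ rounded models.

For each rounded model, form a finite MDP with state $(t,\min(\Delta_t,N),b)$, where $b$ is a rounded belief, initially $\nu$. In an observed slot, the outcome $y$ has probability $bF_y\mathbf1$, and $b$ becomes the rounding of $bF_y/(bF_y\mathbf1)$. In an unobserved slot, $b$ becomes the rounding of $b(F_0+F_1)$. After an outcome of probability zero, leave $b$ unchanged. This MDP has at most $nN(G+1)^d$ states. Solve it by backward induction and put its optimal policy in $\mathcal C_\lambda$.

Changing a belief changes the law of all later feedback by no more in total variation. Introducing the $n$ belief roundings one at a time therefore changes the feedback law of any fixed policy by at most $\xi$.

Hence, for one of the MDPs, every policy has a feedback law within $3\xi$ of its law on the true channel. The block cost is a function of the feedback with values in $[0,Cn]$, so expected costs differ by at most $3\eta n$. The optimal policy of this MDP has true cost at most $V_n+6\eta n$. Theorem 1 and $v(\lambda)\ge1$ finish the proof. ∎

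#### 2) Meeting the energy constraint

For a block policy $\phi$, define

$$a(\phi)=\eta+\frac1n\mathbb E_\phi\sum_{t=1}^n\min(\Delta_t,N),\qquad e(\phi)=\frac{a(\phi)}M+\frac1n\mathbb E_\phi\sum_{t=1}^nu_t.$$

Extend both linearly to distributions $\mu$ over block policies. Let $\pi_\mu$ draw $\phi$ from $\mu$ once, repeat it in every block, and apply the guard. By locality and Lemma 1(b),

$$\bar A(\pi_\mu)\le(1+\eta)a(\mu)+z,\qquad\bar E(\pi_\mu)\le e(\mu).\tag{8}$$

> **Algorithm 1: Scheduling under an energy budget**
>
> *Input:* $K$, $\epsilon$, $E=E_{\max}$, a finite bound $\hat A\ge A^*(1)$, and independent samples of $(h_1,\dots,h_n)$.
>
> 1. Set $\kappa=\epsilon E^2/40$, $\eta=1/\lceil100/\kappa\rceil$ and $\Lambda=\lceil100\hat A/(\kappa E)\rceil$.
> 2. Compute $\mathcal C$, the union of the $\mathcal C_\lambda$ over $\lambda\in\{0,\eta,2\eta,\dots,\Lambda\}$.
> 3. From $\lceil(C/\eta)^2\ln(400|\mathcal C|)\rceil$ samples, form empirical estimates $\hat a(\phi)$ and $\hat e(\phi)$ for all $\phi\in\mathcal C$.
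> 4. Find a basic optimal solution $\hat\mu$ of the linear program $\min\hat a(\mu)$ subject to $\hat e(\mu)\le E-\eta$. Output $\pi_{\hat\mu}$.

**Theorem 3.** Let the channel be diffusive, let $\epsilon,E_{\max}\in(0,1]$, and put $\Gamma=2\hat A/(\epsilon E_{\max})$. Algorithm 1 uses $\mathrm{poly}(\Gamma)$ sampled slots and time $\exp(O(\log^5\Gamma))$. With probability at least $0.99$, it outputs a mixture $\pi$ of at most two deterministic finite-state policies with

$$\bar E(\pi)\le E_{\max},\qquad\bar A(\pi)\le(1+\epsilon)A^*(E_{\max}).$$

*Proof.* See Appendix D. ∎

When the chain is given explicitly, $a(\phi)$ and $e(\phi)$ can be computed exactly by a forward recursion over the channel level and the memory state. The algorithm is then deterministic and runs in time $\mathrm{poly}(S)\exp(O(\log^5\Gamma))$.

## V. Scheduling with Unknown Channel Statistics

We now consider Problem 2 when the scheduler has neither a model nor a simulator. It must choose from the catalog online. Transmitting throughout a block reveals what every block policy would have cost there, so we can use the label-efficient forecaster of [20].

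Let $\ell_j(\phi)\in[0,1]$ be the capped cost of $\phi$ on the channel realization of block $j$, started from AoI $K$ and divided by $Cn$.

> **Algorithm 2: Scheduling without channel statistics**
>
> 1. Set $\eta=1/\lceil20/\epsilon\rceil$, $\Lambda=\lceil\lambda\rceil+K$ and $\gamma=\eta/C$. Give each $\phi\in\mathcal C_\lambda$ weight one.
> 2. In block $j$, with probability $\gamma$, transmit in every slot. Then multiply the weight of each $\phi$ by $e^{-\gamma\ell_j(\phi)}$.
> 3. Otherwise, run in block $j$ a policy drawn in proportion to the weights.
> 4. Apply the guard throughout.

**Theorem 4.** Let $\lambda\ge0$, $\epsilon\in(0,1]$ and $\Gamma'=(\lambda+K+1)/\epsilon$. There is $T_0=\mathrm{poly}(\Gamma')$ such that, on every diffusive channel and for every $T\ge T_0$, Algorithm 2 satisfies

$$\frac1T\,\mathbb E\sum_{t=1}^T(\Delta_t+\lambda u_t)\le(1+\epsilon)L^*(\lambda).$$

It takes time $\exp(O(\log^5\Gamma'))$ per slot.

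*Proof.* Let $\mu_j$ be the normalized weights before block $j$, and let $I_j$ indicate that Step 2 is used in that block. In such a block, the logarithm of the total weight changes by at most $-\gamma\ell_j(\mu_j)+\gamma^2/2$. Comparing the total weight after $J$ blocks with the weight of any $\phi$ gives

$$\sum_{j\le J}I_j\ell_j(\mu_j)\le\sum_{j\le J}I_j\ell_j(\phi)+\frac{\ln|\mathcal C_\lambda|}\gamma+\frac\gamma2\sum_{j\le J}I_j.$$

The coin $I_j$ is independent of the channel and of the earlier coins. Taking expectations and dividing by $\gamma$,

$$\mathbb E\sum_{j\le J}\ell_j(\mu_j)\le J\,\mathbb E\ell_1(\phi)+\frac{\ln|\mathcal C_\lambda|}{\gamma^2}+\frac{\gamma J}2.$$

The blocks with $I_j=1$ add at most $\gamma J$ to the expected loss. For $J\ge2\gamma^{-3}\ln|\mathcal C_\lambda|$, the total excess is at most $2\gamma J$, which corresponds to a cost of $2\eta nJ$.

Take $\phi$ from Proposition 1 and add $\eta n$ per block for locality. Before guarding, the expected capped cost is at most $(1+11\eta)nJv(\lambda)$. By Lemma 1, the actual expected cost is at most $(1+2\eta)(1+11\eta)nJL^*(\lambda)$.

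Let $T_0=n\max\{1/\eta,\ 2\gamma^{-3}\ln|\mathcal C_\lambda|\}$ and $J=\lceil T/n\rceil$, so that $nJ\le(1+\eta)T$. The claim follows from

$$(1+\eta)(1+2\eta)(1+11\eta)\le1+16\eta\le1+\epsilon.$$

The bounds on $T_0$ and on the running time follow from (2) and Proposition 1. ∎

The expectation in Theorem 4 is over the stationary channel. The bound holds even when $T$ is far too short to estimate the transition probabilities.

## VI. General Finite-State Channels

Some structural assumption on the channel is needed for efficient approximation.

**Theorem 5.** Consider scheduling without channel sensing, with $K=1$ and $\lambda=1$. Let $h_t$ be a given function of an arbitrary irreducible stationary Markov chain with $S$ states. It is NP-hard to approximate $L^*(1)$ within a factor $1+S^{-2}$, even when $A^*(1)\le S$.

*Proof.* See Appendix E. ∎

## VII. Conclusion

We studied the AoI–energy tradeoff over diffusive fading with threshold reception. A near-optimal scheduler needs only a polynomial planning horizon and a polylogarithmic number of hidden states, however many levels the channel has. This gives a quasi-polynomial approximation scheme under an energy budget, and a near-optimal policy that needs no channel statistics under an energy price. It remains open whether polynomial time is possible, and whether the results extend to soft error curves.

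## Appendix A: Gauss–Markov Rayleigh Fading Is Diffusive

Diffusive channels are closed under limits of finite-dimensional distributions. A finite birth–death chain in continuous time, sampled periodically, has transition matrix $e^{\mathcal Q}=\lim_m(I+\mathcal Q/m)^m$. The diagonal of $I+\mathcal Q/m$ exceeds $1/2$ for large $m$, so such a chain gives a diffusive channel. By truncation, so does a positive recurrent chain on $\{0,1,\dots\}$.

The case $\rho=0$ is memoryless, so assume $\rho>0$. Let $Y$ have birth rate $\alpha(j+1)$ and death rate $(\alpha+1)j$ in state $j$, and sample it at intervals $\ln(1/\rho)$. Its stationary law is geometric with mean $\alpha$. With $s'=\rho s/(1+(1-\rho)s)$, its transition generating function [21] is

$$\mathbb E\big[(1-s/\alpha)^{Y_{t+1}}\mid Y_t\big]=\frac{(1-s'/\alpha)^{Y_t}}{1+(1-\rho)s}.$$

A Gaussian integral gives

$$\mathbb E\big[e^{-s|H_{t+1}|^2}\mid H_t\big]=\frac{e^{-s'|H_t|^2}}{1+(1-\rho)s}.$$

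Both stationary transforms equal $1/(1+s)$. Iterating these identities shows that the joint Laplace transforms of $(Y_t/\alpha)$ converge to those of $(|H_t|^2)$ as $\alpha\to\infty$. Since $|H_t|^2$ has no atoms, the thresholded processes converge as well. ∎

## Appendix B: Proof of Lemma 2

Write $b\succeq b'$ if $b'(x)b(y)\ge b'(y)b(x)$ for all $x<y$. Let $\mathcal G=\{x\ge x^*\}$. We use three properties of this likelihood-ratio order.

First, $b\succeq b'$ implies $bP\succeq b'P$. In a tridiagonal matrix, the subtracted term of a $2\times2$ minor can be nonzero only for a principal minor. The principal minors of $B$ are nonnegative, because $B$ is diagonally similar to a positive semidefinite matrix. So all its $2\times2$ minors are nonnegative, and the claim follows by applying the Cauchy–Binet formula $m$ times.

Second, $b\succeq b'$ implies $b(\mathcal G)\ge b'(\mathcal G)$. This follows by summing the defining inequality over $x\notin\mathcal G$ and $y\in\mathcal G$.

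Third, the order is preserved when both laws are conditioned on the same set. It also holds whenever $b$ is supported on $\mathcal G$ and $b'$ on its complement.

Suppose the true posterior of $X_t$ is $b$, and a policy is designed for an initial law $b'$ with $b\succeq b'$. We follow its decisions but give it modified feedback. We keep $b$ equal to the true posterior, keep $b'$ equal to the posterior implied by the modified feedback, and maintain $b\succeq b'$.

In each slot, first multiply both laws by $P$. If the slot is observed, let $\omega=b(\mathcal G)$ and $\omega'=b'(\mathcal G)\le\omega$. When the channel is good, report "good" with probability $\omega'/\omega$. In all other cases, report "bad". Then condition $b$ on the true outcome and $b'$ on the report. The third property preserves the order.

Given the whole past, the report is "good" with probability $\omega'$. So the reports have exactly the law for which the policy was designed. Every reported success is a real one. From the same initial AoI, the real cost is therefore at most the cost computed from the reports.

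For (a), take $b$ and $b'$ to be point masses. For (b), take $b'$ to be the point mass at $x^*$. After a success, $b$ is supported on $\mathcal G$, so $b\succeq b'$, and $\Delta_{t+1}=k_t$. ∎

## Appendix C: Proof of Theorem 2

The laws of $d$-state models form a compact set, so it suffices to treat birth–death channels. Call one transition of $B$ a *step*, so that a slot has $m$ steps. Put $\delta=\xi/n$.

*Step (1): reduction to a star.* Consider an excursion from $x^*$ to one side. It starts at the neighbor $y$ of $x^*$ on that side. If $B'$ is the restriction of $B$ to that side, the excursion lasts $k$ steps with probability $B(y,x^*)(B')^{k-1}(y,y)$.

The matrix $B'$ is diagonally similar to a positive semidefinite matrix of spectral radius less than one. By the spectral theorem, the excursion length is a finite mixture of geometric laws.

We may thus replace the chain by a *star*. Its hub is $x^*$. Each mixture component is a leaf $i$, entered from the hub with some probability $w_i$ and left for the hub with probability $p_i\in(0,1]$ per step. The hub and the upper leaves have output 1, and the lower leaves have output 0. Started at $x^*$, the two chains have the same output law. Taking Cesàro limits shows that their stationary output laws also agree.

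*Step (2): a short delay changes little.* Let $Q_s$ be the law of the star after $s$ steps from the hub. Its mass at the hub is $g_s=B^s(x^*,x^*)$, which is nonincreasing in $s$ by the spectral theorem. Conditioning on the last visit to the hub gives

$$Q_s(i)=w_i\sum_{j=0}^{s-1}g_j(1-p_i)^{s-1-j}.$$

Deleting any one of the $s+1$ terms of $Q_{s+1}(i)$ leaves at most $Q_s(i)$. To see this, lower the exponent by one in the earlier terms, and replace $g_j$ by $g_{j-1}$ in the later terms. Averaging over the deleted term gives $Q_s(i)\ge\frac s{s+1}Q_{s+1}(i)$. The same bound holds at the hub. Hence $Q_{m-k}\ge(1-k/m)Q_m$, and

$$\|Q_{m-k}-Q_m\|_{\rm TV}\le k/m\qquad(1\le k<m).\tag{9}$$

*Step (3): replacing a leaf.* Add two absorbing states, with outputs 0 and 1. Add also *ladder states* $(\sigma,r,j)$ with output $\sigma\in\{0,1\}$. Here $1\le j\le j_0=\lceil\log_2(1/\delta)\rceil$, and $r\in\{1,\frac12,\frac14,\dots\}$ satisfies

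$$\delta/(nm)<r<2/(\delta m).$$

In each step, $j$ decreases by one with probability $r$, and reaching $j=0$ means entering the hub. There are at most $\log_2(n/\delta^2)+2$ values of $r$, regardless of $m$. So the set $\mathcal R$ consisting of the hub and the new states obeys the stated bound on $d$.

Suppose the chain is at a leaf with output $\sigma$ and exit probability $p$, just after the output of a slot has been read. We replace the leaf by a possibly random state of $\mathcal R$, changing the law of the next $n$ slot outputs by at most $\delta$.

*Case 1: $p\le\delta/(nm)$.* Use the absorbing state with output $\sigma$. The leaf would be left within $nm$ steps with probability at most $\delta$.

*Case 2: $p\ge1/(\delta m)$.* Use the hub. Given that the leaf is left after $k$ steps, the law of the state at step $m$ differs from $Q_m$ by at most $k/m$. This is (9) for $k<m$ and is trivial otherwise. Averaging over $k$ gives an error of at most $1/(pm)\le\delta$.

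*Case 3: otherwise.* Choose $r$ with $r/2<p\le r$. A geometric variable with parameter $p$ is the sum of $J$ independent geometric variables with parameter $r$, where $J$ is independent and geometric with parameter $p/r>1/2$. Use the state $(\sigma,r,\min(J,j_0))$. The error is at most $\mathbb P(J>j_0)\le2^{-j_0}\le\delta$.

*Step (4): the model.* Make this replacement after each of the slots $0,\dots,n-1$, leaving states of $\mathcal R$ unchanged. The states after replacement, together with the outputs, form an $|\mathcal R|$-state model.

Compare the process that makes only the first $k$ replacements with the one that makes the first $k+1$. They agree through the output of slot $k$. By Step (3), their output laws differ by at most $\delta$. Summing over $k=0,\dots,n-1$ gives $n\delta=\xi$. ∎

## Appendix D: Proof of Theorem 3

Write $E=E_{\max}$, $A_1=A^*(1)$, $E'=E-\kappa$ and $A'=A^*(E')$. Since $K+1\le2A_1$, we have $\Lambda\ge K$ and $n=\mathrm{poly}(\Gamma)$.

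*Step (1): reducing the budget slightly.* Let $D=\lceil2A_1/E\rceil$. Consider the policy that starts a burst every $D$ slots and transmits until a success or the next start.

A burst has expected length at most $\sum_{j\ge0}\mathbb P(h_1=\dots=h_j=0)$. This sum is at most $A_1$, because $\mathbb EZ_t$ is at least the sum of its first $t$ terms. So the policy has average energy at most $E/2$.

Whenever it idles, it has had a success within the preceding $D$ slots. Applying this at the last good slot before $t$ gives $\Delta_t\le Z_t+D+K$. Its average AoI is thus at most $5A_1/E$.

This policy is feasible for $E'$. So is a mixture that uses it with probability $2\kappa/E$ and otherwise uses any policy feasible for $E$. Therefore

$$A'\le5\hat A/E,\qquad A'\le A^*(E)+\frac{10\kappa A_1}{E^2}\le(1+\epsilon/4)A^*(E).\tag{10}$$

*Step (2): a good mixture exists.* For $\lambda$ on the grid, take $\phi$ from Proposition 1. Since $\lambda/M\le\eta$,

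$$a(\phi)+\lambda e(\phi)\le(1+\eta)(1+9\eta)v(\lambda)\le(1+11\eta)v(\lambda).$$

By Lemma 1(a) and (1), $v(\lambda)+z\le A'+\lambda E'$. For any other $\lambda\in[0,\Lambda]$, use the next larger grid point. This raises $A'+\lambda E'$ by at most $\eta\le\eta A'$. So for each $\lambda\in[0,\Lambda]$, some $\phi\in\mathcal C$ satisfies

$$a(\phi)+z+\lambda e(\phi)\le(1+13\eta)(A'+\lambda E').$$

By the minimax theorem for bilinear games, one distribution $\mu$ on $\mathcal C$ satisfies this inequality for all $\lambda\in[0,\Lambda]$ at once. Take $\lambda=0$ and $\lambda=\Lambda$. Using $A'/\Lambda\le0.05\kappa$ and $13\eta\le0.13\kappa$, we get

$$a(\mu)+z\le(1+13\eta)A',\qquad e(\mu)\le E-0.8\kappa.$$

*Step (3): the algorithm finds one.* Each estimate is an average of independent variables in $[0,C]$. By Hoeffding's inequality and a union bound, all estimates are within $\eta$ of their means with probability at least $0.99$.

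On this event, $\mu$ is feasible for the linear program. Hence $e(\hat\mu)\le E$ and $a(\hat\mu)\le a(\mu)+2\eta$. By (8) and (10), the output meets the budget, and

$$\bar A(\pi_{\hat\mu})\le(1+\eta)(1+15\eta)(1+\epsilon/4)A^*(E)\le(1+\epsilon)A^*(E).$$

Apart from nonnegativity, the program has two constraints. So it has a basic optimal solution supported on at most two policies, which can be found by trying all pairs. The time and sample bounds follow from Proposition 1. ∎

## Appendix E: Proof of Theorem 5

We reduce from minimum vertex cover, which is NP-hard [22]. Let the graph have $n_V$ vertices, $n_E\ge1$ edges, and minimum cover size $k^*$. Put $D=100n_Vn_E$, $R=2D+n_V+1$ and $\theta=2n_E/D^2$.

The channel runs in independent rounds of $R$ slots, with a uniformly random initial phase. Position $R$ of every round is good. Positions $D+1,\dots,D+n_V$ represent the vertices. With probability $\theta$, a round selects a uniformly random edge, and the positions of its two endpoints are good. All other positions are bad. This is an irreducible chain with $S=R(n_E+1)$ states, and $A^*(1)\le R$.

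A scheduler can find the round boundaries at finite expected cost, by transmitting until it sees $R-1$ consecutive failures. So we may assume that it knows them. We may also assume that it transmits at position $R$, since this costs 1 and lowers the next AoI by at least 1. The rounds then decouple.

A deterministic strategy for one round has a set $U$ of vertex positions that it tries as long as it sees no success. We may assume that it skips positions that are always bad. Let $\mathrm{cov}(U)$ be the number of edges that meet $U$. Then:

- The expected number of transmissions at vertex positions is within $\theta n_V$ of $|U|$.
- At least one of them succeeds with probability $2\,\mathrm{cov}(U)/D^2$.
- In that event, the total AoI of the round falls from $R(R+1)/2$ by an amount between $D^2$ and $(D+n_V)^2\le D^2+3n_VD$.

The expected cost of the round is therefore within $4\theta n_VD=0.08$ of

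$$R(R+1)/2+1+|U|-2\,\mathrm{cov}(U).$$

Adding an endpoint of an uncovered edge lowers this expression, so it is minimized by a minimum vertex cover. Hence $R\,L^*(1)$ is within $0.08$ of $R(R+1)/2+1+k^*-2n_E$.

Finally, $R\,L^*(1)\le R^2$ and $S\ge2R$. An approximation within a factor $1+S^{-2}$ thus gives $R\,L^*(1)$ to within $1/4$, which determines $k^*$. ∎

## References

[1] G. Yao, A. M. Bedewy, and N. B. Shroff, "Age-optimal low-power status update over time-correlated fading channel," arXiv:2012.02958, 2020.

[2] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[3] E. T. Ceran, D. Gündüz, and A. György, "Average age of information with hybrid ARQ under a resource constraint," *IEEE Trans. Wireless Commun.*, 2019.

[4] M. A. Abd-Elmagid, M. Shi, E. Ekici, and N. B. Shroff, "Online learning for optimizing AoI-energy tradeoff under unknown channel statistics," in *Proc. ACM MobiHoc*, 2025.

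[5] Z. Liu, K. Zhang, B. Li, Y. Sun, Y. T. Hou, and B. Ji, "Learning-augmented online minimization of age of information and transmission costs," arXiv:2403.02573, 2024.

[6] X. Wang, S. Gan, Y. Huang, X. Zhao, C. Xu, and X. Chen, "Partially observable restless bandits for age-optimal scheduling over Markov channels," arXiv:2605.21016, 2026.

[7] A. Dadlani, H. Tabassum, M. Senthil Kumar, and M. Moradian, "Joint freshness and age-dispersion control over finite-state Markov wireless channels," arXiv:2609.16569, 2026.

[8] H. S. Wang and N. Moayeri, "Finite-state Markov channel—a useful model for radio communication channels," *IEEE Trans. Veh. Technol.*, 1995.

[9] Q. Zhang and S. A. Kassam, "Finite-state Markov model for Rayleigh fading channels," *IEEE Trans. Commun.*, 1999.

[10] O. Madani, S. Hanks, and A. Condon, "On the undecidability of probabilistic planning and related stochastic optimization problems," *Artificial Intelligence*, 2003.

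[11] K. Chatterjee, R. Saona, and B. Ziliotto, "Finite-memory strategies in POMDPs with long-run average objectives," arXiv:1904.13360, 2019.

[12] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *J. Mach. Learn. Res.*, 2022.

[13] N. Golowich, A. Moitra, and D. Rohatgi, "Planning in observable POMDPs in quasipolynomial time," arXiv:2201.04735, 2022.

[14] Y. Xiong, N. Chen, X. Gao, and X. Zhou, "Sublinear regret for learning POMDPs," arXiv:2107.03635, 2021.

[15] W. S. Lovejoy, "Some monotonicity results for partially observed Markov decision processes," *Oper. Res.*, 1987.

[16] J. Keilson, *Markov Chain Models—Rarity and Exponentiality*. Springer, 1979.

[17] A. Feldmann and W. Whitt, "Fitting mixtures of exponentials to long-tail distributions to analyze network performance models," *Perform. Eval.*, 1998.

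[18] G. Beylkin and L. Monzón, "Approximation by exponential sums revisited," *Appl. Comput. Harmon. Anal.*, 2010.

[19] W. S. Lovejoy, "Computationally feasible bounds for partially observed Markov decision processes," *Oper. Res.*, 1991.

[20] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[21] D. G. Kendall, "Stochastic processes and population growth," *J. Roy. Statist. Soc. B*, 1949.

[22] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. Plenum, 1972.
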